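# The Price of Thrift in Multistage Robust Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multistage $k$-robust set cover, the set of possible demands shrinks from day to day while prices rise. Gupta, Nagarajan and Vazirani showed that buying on only two days loses a factor $O(\log m+\log n)$, for $m$ sets and $n$ elements. We ask how much of this loss remains if we may buy on $s$ days and computation is free.

The two logarithms behave very differently. For fixed $s$, and up to doubly logarithmic factors, the worst-case loss is
$$\log n+(\log m)^{(1+o(1))\ln s/s},$$
where $o(1)$ refers to growing $s$ and the lower bounds require only polylogarithmic relations between $m$ and $n$. For fractional purchases the first term disappears. For integral purchases, a constant-factor guarantee can require $\tilde\Omega(\sqrt{\log n})$ purchase days. In particular, a two-day strategy within a constant factor of optimal need not exist.

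## 1 Introduction

This paper is about the cost of acting rarely. A planner who receives new information every day may be able to place only a few orders. We compare such a planner with one who can order daily, when both have unlimited computing power.

Our setting is the multistage robust set cover problem of Gupta, Nagarajan and Vazirani [GNV]. The input has $n$ elements $U$, a family of $m$ sets with costs $c(S)>0$, sizes $n=k_0\ge\dots\ge k_T\ge1$, and inflation factors $1=\lambda_0\le\dots\le\lambda_T$. Initially $A_0=U$. On day $t\ge1$ an adversary reveals the *active* elements $A_t\subseteq A_{t-1}$, with $|A_t|\le k_t$. On day $t$ we can buy any set $S$ for $\lambda_tc(S)$, and in the end our purchases must cover $A_T$. The cost of a strategy is its total payment on the worst sequence. (By padding, this is equivalent to the exact-size formulation in [GNV].)

The algorithm of [GNV] is *thrifty*: it buys on two days only, and is an $O(\log m+\log n)$-approximation. This ratio nearly matches the hardness of approximation [FJMM]. However, hardness limits computation, and does not say whether thrift itself costs anything. Indeed, [GNV, Appendix B.1] leaves open whether some two-day strategy is always within a constant factor of optimal. We ask a broader question: *what does each additional purchase day buy?*

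Let $\mathsf{Opt}$ be the least cost of a strategy, and $\mathsf{Opt}^s$ the least cost of one that buys on at most $s$ days along every sequence. The *price of thrift* $\mathsf{Price}_s(m,n)$ is the supremum of $\mathsf{Opt}^s/\mathsf{Opt}$ over instances with at most $m$ sets and $n$ elements. A *fractional* strategy may buy fractions of sets, and must cover each element of $A_T$ to a total extent of one. Define $\mathsf{Opt}_f$, $\mathsf{Opt}_f^s$ and $\mathsf{Price}^f_s$ accordingly.

**Our Results.** More days shrink the $\log m$ term quickly, but do very little for the $\log n$ term.

**Theorem 1.1.** *There are exponents $\gamma_s^-,\gamma_s^+$, both $(1+o(1))\frac{\ln s}{s}$ as $s\to\infty$, such that for each fixed $s\ge2$, up to factors $(\log\log mn)^{O_s(1)}$,*
$$(\log m)^{\gamma_s^-}\le \mathsf{Price}^f_s(m,n)\le(\log m)^{\gamma_s^+},$$
$$\log n+(\log m)^{\gamma_s^-}\le \mathsf{Price}_s(m,n)\le\log n+(\log m)^{\gamma_s^+}.$$
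*The upper bounds hold for all $m,n$. The lower bounds involving $m$ hold when $n\ge(\log m)^{C_s}$. The lower bound $\log n$ holds when $\log m\ge(\log n)^C$. Here $C_s$ depends only on $s$, and $C$ is absolute.*

This follows from Theorems 2.1, 3.1 and 4.1. In the upper bound the purchase days are fixed in advance, without looking at the sets. The lower bounds hold even for strategies that choose their days adaptively.

The rule for choosing days is simple. The algorithm of [GNV] buys on day $0$ and on the day minimizing $\lambda_tk_t$. We also buy whenever $\lambda_tk_t$ first falls below one of several thresholds. The *logarithms* of these thresholds grow first arithmetically and then geometrically, and the geometric phase produces the factor $\ln s$ in the exponent.

Theorem 4.1 also allows $s$ to grow. It shows that a constant-factor guarantee can require $\tilde\Omega(\sqrt{\log n})$ days, while $O(\log n)$ days always suffice (Appendix A).

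Our upper bound proves that good strategies exist, and is not a polynomial-time algorithm. We leave open the exact exponent for each individual $s$, and whether the $\log n$ lower bound holds when $m$ is polynomial in $n$.

**Related Work.** Feige et al. [FJMM] introduced the two-stage $k$-robust model. Gupta, Nagarajan and Ravi [GNR] analyzed threshold algorithms for it by sampling from a dual solution, and [GNV] extended these algorithms to many stages. Lemma 2.2 below is a version of their "net" lemma, and our upper bound builds on their dual sampling idea. The possibility of a tradeoff between cost and number of stages is raised in [GNV] for its graph problems. We know of no such tradeoff for set cover.

Limits on the number of decision revisions have been studied in stochastic programming [BAG, KBSU, WER], and limits on rounds of observation in stochastic covering [GGN]. These works concern expected cost in different models. Section 4 uses three standard ideas: random-like set systems that are hard to cover integrally [LY], almost independent sample spaces [NN], and list recovery of codes [GI]. We prove the versions we need.

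**Notation.** Write $K_t=\lambda_tk_t$ and $K=\min_tK_t$. Let $c_{\min}(e)$ be the least cost of a set containing $e$. We use the following Chernoff bound: if $Y$ is a sum of independent variables in $[0,B]$ and $\mathbb EY\le\mu$, then
$$\Pr[Y>6\mu+LB]\le2^{-L}.\tag{1}$$

## 2 Strategies with Few Purchase Days

In this section we prove the upper bounds. Fix an integer $q\ge1$, and write $A\lesssim B$ for $A\le C(\log\log m)^CB$, with $C$ depending only on $q$.

**Theorem 2.1.** *There is a set of at most $q+3+(q+1)\ln(q+1)$ days, depending only on $q$, $m$ and the numbers $\lambda_t,k_t$, such that using only these days*

- *some fractional strategy costs $\lesssim(\log m)^{1/q}\,\mathsf{Opt}_f$, and*
- *some integral strategy costs $\lesssim(\log n+(\log m)^{1/q})\,\mathsf{Opt}_f$.*

We use $m$ only as an upper bound on the number of sets, so we may assume it is large in terms of $q$. Merge elements that lie in exactly the same sets, and replace each $k_t$ by $\min(k_t,2^m)$. This changes none of the optimal values.

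Put $L=4\log_2m$ and $P=L^{1/q}$. Define thresholds
$$X_1=1,\qquad X_i=\max\{PX_{i-1},\,X_{i-1}^{1+1/q}\},$$
and let $b$ be the first index with $X_b\ge L^{q+1}$. Since $X_{q+1}=L$, we have $b\le q+2+(q+1)\ln(q+1)$. Also $X_b\le L^{2q+2}$.

Let $t_i$ be the first day with $K_{t_i}\le X_iK$, and put $\Lambda_i=\lambda_{t_i}$. Thus $t_b\le\dots\le t_1$. Our purchase days are $0,t_b,\dots,t_1$, some of which may coincide.

Define the net $N=\{e:c_{\min}(e)\ge12L\,\mathsf{Opt}_f/K\}$.

**Lemma 2.2.** *The net has a fractional cover of cost at most $18\,\mathsf{Opt}_f$.*

This lemma handles the small values of $s$ in Theorem 1.1, with $\gamma_s^+=1$. As in [GNV], cover $N$ on day $0$, and buy the cheapest set for each other active element on day $t_1$.

For the general case we use a linear program. A *history of level $i$* is a chain $B_b\supseteq\dots\supseteq B_i$ of subsets of $U\setminus N$ with $|B_h|\le k_{t_h}$. The empty history $\varnothing$ has level $b+1$, and we give it the artificial price $\Lambda_{b+1}=P$. Each history $\nu$ has a nonnegative vector $x_\nu$ indexed by the sets. The program minimizes $v$ subject to the following constraints, for every level-1 history with prefixes $\nu_{b+1},\dots,\nu_1$:
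$$\sum_i\Lambda_i\,c\cdot x_{\nu_i}\le v,\qquad\sum_i\sum_{S\ni e}x_{\nu_i,S}\ge1\quad(e\in B_1).$$

**Lemma 2.3.** *The optimal value satisfies $v\lesssim P\cdot\mathsf{Opt}_f$.*

We first deduce the theorem from these two lemmas. The fractional strategy is:

> On day $0$, buy $x_\varnothing$ and an optimal fractional cover of $N$.
>
> On day $t_i$, buy $x_{\nu_i}$, where $\nu_i$ is the history given by $B_h=A_{t_h}\setminus N$.

It is feasible, and costs at most $v+18\,\mathsf{Opt}_f$.

To round it, observe that every element of $A_T\setminus N$ is covered to extent at least $1/(b+1)$ by one of the vectors $x_{\nu_i}$. On day $0$, greedily cover $N$ and the elements covered to this extent by $x_\varnothing$. Since $c\cdot x_\varnothing\le v/P$, this costs $\lesssim\log n\cdot\mathsf{Opt}_f$.

On day $t_i$ we cover the elements of $B_i$ that $x_{\nu_i}$ covers to this extent. Pick each $S$ independently with probability $\min\{1,(b+1)\ln(LX_b)\,x_{\nu_i,S}\}$, and add the cheapest set for each element missed. An element is missed with probability at most $1/(LX_b)$. So the added sets have expected inflated cost at most
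$$K_{t_i}\cdot\frac{12L\,\mathsf{Opt}_f/K}{LX_b}\le12\,\mathsf{Opt}_f.$$
For each history, fix an outcome that costs no more than the expectation. Since $\ln(LX_b)\lesssim1$, Theorem 2.1 follows.

**Lower Bounds from Lists.** Both lemmas need a lower bound on $\mathsf{Opt}_f$, which we obtain from a simple adversary. Let $\ell_t$ be the largest power of two that is at most $k_t$. A *list* is a sequence of elements and blanks, with repetitions allowed, whose length is a multiple of $\ell_0$. Cut it into consecutive *$t$-blocks* of length $\ell_t$. The *load* of a set $S$ on part of the list is the number of entries there that belong to $S$. Since $k_0\le2^m$, each position lies in at most $m+1$ distinct blocks.

**Lemma 2.4.** *Suppose that at least a $\delta$ fraction of a list is nonblank, and that for all $t$, every set $S$ has load at most $\lambda_t\ell_tc(S)/\rho$ on every $t$-block. Then $\mathsf{Opt}_f\ge\delta\rho$.*

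**Proof.** Choose a uniformly random position, and on each day $t\ge1$ reveal the elements of its $t$-block. The purchases on day $t$ are determined by this block, and given the block, the position is uniform in it. So a unit of $S$ bought on day $t$ covers the chosen entry with probability at most $\lambda_tc(S)/\rho$. The expected total coverage is at least $\delta$, so the expected payment is at least $\delta\rho$. ∎

**Proof of Lemma 2.2.** Let $y$ be an optimal dual solution for fractionally covering $N$. It satisfies $y(S)\le c(S)$ for all $S$, and we may assume its value $Y$ is positive. Draw a list of length $\ell_0$ with independent entries from $y/Y$.

By (1), the load of $S$ on a $t$-block is at most $6\ell_tc(S)/Y+L$, except with probability $m^{-4}$. Blank every block where this fails for some set. For some outcome, half of the list survives.

If $S$ meets $N$, then $L\le\lambda_t\ell_tc(S)/(6\,\mathsf{Opt}_f)$, because $\lambda_t\ell_t\ge K/2$. Lemma 2.4 therefore gives
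$$\frac6Y+\frac1{6\,\mathsf{Opt}_f}\ge\frac1{2\,\mathsf{Opt}_f},$$
that is, $Y\le18\,\mathsf{Opt}_f$. ∎

**Proof of Lemma 2.3.** The dual of the program describes an adversary that works on our purchase days. We sample a tree from it, and use the leaves as a list that works on all days. The tree deliberately has too few leaves, and the deficit grows with the level. This leaves room in the blocks of earlier days for many independent subtrees, whose loads then concentrate.

*Step 1: a regular dual solution.* Assume $v>0$, and scale the costs so that $v=2bK$. We must show $\mathsf{Opt}_f\gtrsim K/P$, so assume $12\,\mathsf{Opt}_f<K$. Then $c_{\min}(e)<L$ outside $N$.

Duality gives a probability distribution $\alpha$ on level-1 histories, and numbers $y_{\nu_1,e}\ge0$ for $e\in B_1$ that sum to $v$. For each history $\nu$ of level $i$ and each set $S$, they satisfy
$$\sum_{\nu_1\text{ extending }\nu}\ \sum_{e\in S}y_{\nu_1,e}\le\Lambda_i\,\alpha(\nu)\,c(S),$$
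where $\alpha(\nu)$ is the total weight of the extensions of $\nu$.

Draw a pair $(\nu_1,\xi)$ from $y/v$. Let $\nu_i$ be the level-$i$ prefix of $\nu_1$, and let $p_\nu$ be the conditional law of the element $\xi$ given a history $\nu$. Call $\nu$ *fair* if its probability is at least $\alpha(\nu)/(2b)$. The dual constraints give
$$p_\nu(S)\le\Lambda_ic(S)/K\quad\text{for fair $\nu$ of level }i\le b,\qquad p_\varnothing(S)\le Pc(S)/K.\tag2$$

At each level $i\le b$, the history $\nu_i$ is unfair with probability at most $1/(2b)$. Also $p_{\nu_i}(\xi)<1/(4bk_{t_i})$ has probability at most $1/(4b)$. Hence, with probability at least $1/4$, all these histories are fair and
$$\frac1{4bX_i}\le\frac{Kp_{\nu_i}(\xi)}{\Lambda_i}\le L\qquad(i=1,\dots,b).$$
Each such range spans $O_q(\log L)$ powers of two. So there are numbers $\sigma_i\le8bX_i$ such that, with $w_i=\Lambda_i/(K\sigma_i)$, the event
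$$\mathcal E:\quad \nu_i\text{ is fair and }w_i\le p_{\nu_i}(\xi)<2w_i\text{ for all }i\le b$$
has probability $\delta\gtrsim1$. By (2), for fair $\nu$ of level $i$,
$$|\{e\in S:p_\nu(e)\ge w_i\}|\le\sigma_ic(S).\tag3$$

*Step 2: the tree.* Define
$$G(\sigma)=\min\{\sigma,\sigma^{q/(q+1)}\},\qquad G_i=G(\sigma_i),\qquad\theta_i=G_i/\sigma_i=\max\{1,G_i\}^{-1/q}.$$
The function $G$ is nondecreasing, and $G(\sigma)/\sigma$ is nonincreasing. The intended number of leaves below a level-$i$ vertex is $n_i=KG_i/\Lambda_i=\theta_i/w_i$. The actual number $z_i$ is the least power of two that is at least $\max\{1,n_1,\dots,n_i\}$. Put $z_0=\theta_0=1$.

**Claim 2.5.** *For $1\le i\le b$ we have $n_i\le z_i\lesssim n_i$. Hence $z_iw_i\lesssim\theta_i$.*

**Proof.** Let $h<i$. For any $\varepsilon$, conditioning on $\nu_h$ shows that $\Pr[p_{\nu_h}(\xi)\le\varepsilon p_{\nu_i}(\xi)]\le\varepsilon$. On $\mathcal E$ this inequality holds with $\varepsilon=2w_h/w_i$, so $w_h\ge\delta w_i/2$.

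Put $\sigma'=\Lambda_i/(Kw_h)$. Then $\sigma'\le\sigma_h$ and $\sigma'\le2\sigma_i/\delta$. Therefore
$$n_h=\frac{G(\sigma_h)}{\sigma_hw_h}\le\frac{G(\sigma')}{\sigma'w_h}=\frac K{\Lambda_i}G(\sigma')\le\frac2\delta\,n_i.$$
Finally $n_1\ge1/(8b)$, since $w_1\le1$ and $\sigma_1\le8b$. ◀

Grow $\max\{1,\ell_0/z_b\}$ independent trees. Each root has level $b$ and is labelled by a sample of $\nu_b$. A vertex of level $i\ge2$ has $z_i/z_{i-1}$ children, labelled by independent samples of $\nu_{i-1}$ conditioned on the parent's label. A level-1 vertex has $z_1$ leaves, of level $0$, labelled by independent conditional samples of $\xi$. Read from left to right, the leaves form a list.

For a vertex $u$, let $p_u$ be the law associated with its label. At a leaf this is a point mass. If $u$ has level $i\ge j$, put
$$R_{u,j}(e)=z_j\sum_{u'}p_{u'}(e),$$
where $u'$ ranges over the level-$j$ vertices in the subtree of $u$. This is the expected number of copies of $e$ below $u$, given the labels down to level $j$.

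*Step 3: blanking.* Let $M$ be a parameter, and put $\beta_i=7^i\cdot8b\,MP\,G_i$. Process the vertices from level $1$ upward. At a vertex $u$ of level $i$, apply these rules in order.

- **(a)** Blank each leaf below $u$ whose label $e$ has $p_u(e)\notin[w_i,2w_i)$. If the label of $u$ is unfair, blank all leaves below it.
- **(b)** Blank each leaf below $u$ whose label $e$ has $R_{u,j}(e)>M\max_{j\le h\le i}\theta_h$ for some $0\le j\le i$.
- **(c)** If some set $S$ still has load more than $\beta_ic(S)$ below $u$, blank all leaves below $u$.

The quantities $R_{u,j}$ always refer to the original labels. The rules at $u$ depend only on its subtree.

**Claim 2.6.** *For a suitable $M\lesssim1$, each leaf passes all tests (a) and (b) with probability at least $\delta/2$.*

**Proof.** A leaf passes (a) exactly when the labels on its path satisfy $\mathcal E$. Condition on such labels. Let $e$ be the leaf's label and $u_h$ its level-$h$ ancestor. Grouping vertices by where they branch off the path gives
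$$\mathbb E\,R_{u_i,j}(e)=z_jp_{u_j}(e)+\sum_{h=j+1}^i(z_h-z_{h-1})p_{u_h}(e)\lesssim\max_{j\le h\le i}\theta_h,$$
by Claim 2.5. Now apply Markov's inequality and a union bound over $i$ and $j$. ◀

Rule (b) with $j=0$ leaves at most $M$ copies of each element below $u$. Together with (3), this shows that after (a) and (b),
$$\text{the load of $S$ below $u$ is at most }M\sigma_ic(S).\tag4$$

**Claim 2.7.** *Rule (c) is triggered at a given vertex with probability at most $m^{-3}$.*

**Proof.** Let $u$ have level $i$ and a fair label. If $G_i\le8bL$, then $\sigma_i\le8bPG_i$, and (4) shows that (c) is never triggered.

Otherwise $G_1\le8b<G_i/L$. Let $j$ be the largest index in $\{1,\dots,i-1\}$ with $G_j\le G_i/L$. Then $\theta_h\le P\theta_i$ for all $j<h\le i$. Condition on the labels of all levels above $j$. This determines the set
$$Z=\{e:\ p_u(e)\ge w_i,\ R_{u,j+1}(e)\le MP\theta_i\},$$
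which contains the label of every leaf that survives (a) and (b) at $u$.

Fix $S$. In each level-$j$ subtree of $u$, count the leaves with labels in $Z\cap S$ that survive the rules inside that subtree. These counts are independent, and each is at most $\beta_jc(S)$. By (3), their total expectation is at most
$$\sigma_ic(S)\cdot MP\theta_i=MPG_i\,c(S).$$
Since $6MPG_i+L\beta_j\le\beta_i$, inequality (1) and a union bound over the sets finish the proof. ◀

We need one more rule, for days $t<t_b$. Blank any $t$-block on which some set $S$ has load more than
$$(6\ell_tP/K+L\beta_b)\,c(S).\tag5$$
This cannot happen if $\ell_t\le z_b$. Otherwise the block consists of independent trees, and by (2) the expected load is at most $\ell_tPc(S)/K$. So by (1), the block is blanked with probability at most $m^{-3}$.

Each leaf therefore survives with probability at least $\delta/2-(b+m+1)m^{-3}\ge\delta/4$. Fix an outcome in which a $\delta/4$ fraction survives.

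*Step 4: checking every day.* We show that the load of $S$ on any $t$-block is $\lesssim P\lambda_t\ell_tc(S)/K$. Recall that $\lambda_t\ell_t\ge K_t/2$.

If $t<t_b$, then $K_t>X_bK$. Since $X_b\ge L^{q+1}$, we have $L\,G(X_b)\le X_b$. Thus $L\beta_b\lesssim PX_b<PK_t/K$, and (5) suffices.

If $t\ge t_b$, let $i$ be the smallest index with $t_i\le t$. There are two cases.

- If $\ell_t\ge z_i$, the block consists of $\ell_t/z_i$ subtrees of level $i$. Its load is at most $c(S)\beta_i\ell_t/n_i\lesssim c(S)P\Lambda_i\ell_t/K$, and $\Lambda_i\le\lambda_t$.
- If $\ell_t<z_i$, the block lies in one such subtree. By (4) and rule (c), its load is $\lesssim c(S)\min\{X_i,\,PG(X_i)\}$. For $i=1$ this minimum is $1\le K_t/K$. For $i>1$ it is at most $PX_{i-1}$, by the definition of $X_i$. Moreover $X_{i-1}<K_t/K$, because $t<t_{i-1}$.

Lemma 2.4 now gives $\mathsf{Opt}_f\gtrsim K/P$, which proves Lemma 2.3. ∎

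## 3 A Lower Bound for Fractional Strategies

We next show that about $q\ln q$ days are also necessary for a loss of $(\log m)^{1/q}$. For $q\ge2$, put
$$T=\sum_{r=1}^{q}(\lfloor q/r\rfloor-1)\ \ge\ q\ln q-2q.$$

**Theorem 3.1.** *For every integer $P\ge2$ there is an instance with $n=P^{O_q(1)}$ and $\log m=O_q(P^q\log P)$ in which $\mathsf{Opt}\le qT^2$ and $\mathsf{Opt}_f^{T-1}\ge P$.*

So for $s<T$, both prices of thrift are $\Omega_q((\log m/\log\log m)^{1/q})$. Together with Theorem 2.1, this gives the exponents in Theorem 1.1.

**The Instance.** It is convenient to count backwards, so *time $i$* means day $T-i$. Let $r_1\le\dots\le r_T$ list each $r\le q/2$ exactly $\lfloor q/r\rfloor-1$ times. Put
$$y_i=r_1+\dots+r_i,\qquad\Lambda_i=P^{T-i},\qquad\ell_i=P^{y_i+i},\qquad\kappa_i=\Lambda_i\ell_i=P^{T+y_i}.$$
At time $i$ the inflation is $\Lambda_i$, and at most $T\ell_i$ elements are active.

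The universe has components $U_1,\dots,U_T$, each a row of $\ell_T$ elements. Each row is cut into consecutive *$i$-blocks* of length $\ell_i$. Component $U_d$ will make time $d$ indispensable.

Let $e_h$ be the last index with $r_i=h$, and let $e_0=0$. An *$h$-object* is an $e_{h-1}$-block, so the 1-objects are single elements. For $h\le r_d$, an *$h$-set* of $U_d$ is any union $S$ of at most $P^q$ of its $h$-objects such that
$$|S\cap B|\le\kappa_i/\Lambda_{e_{h-1}}\quad\text{for every $i\ne d$ and every $i$-block }B.\tag6$$
Each $h$-set costs $P/\Lambda_{e_{h-1}}$. These are all the sets, and they include the singletons. The bounds on $n$ and $m$ are immediate.

**Claim 3.2.** *A fractional strategy that buys on fewer than $T$ days costs at least $P$.*

**Proof.** Choose an independent uniform target $\xi_d$ in each $U_d$. At time $i$, reveal the $i$-blocks containing the targets. By (6), a unit of a set $S\subseteq U_d$ bought at a time $i\ne d$ covers $\xi_d$ with conditional probability at most $\Lambda_ic(S)/P$.

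Let $Y_d$ be the coverage of $\xi_d$ by purchases at times other than $d$. Then the expected payment is at least $P\sum_d\mathbb EY_d$. On every sequence the strategy skips some time $d\in\{1,\dots,T\}$, and then $Y_d\ge1$. ◀

**Claim 3.3.** $\mathsf{Opt}\le qT^2$.

**Proof.** We treat each component $U_d$ separately. Let $r=r_d$. A 1-object is *heavy* if it is active. An $(h+1)$-object is heavy if more than a $1/P$ fraction of its $h$-objects are heavy. An object that stops being heavy never becomes heavy again. The strategy is:

> At time $d$, cover all heavy $r$-objects.
>
> At time $e_h$, for $h=r-1,\dots,1$, cover the heavy $h$-objects that lie in non-heavy $(h+1)$-objects.

By downward induction, all heavy $h$-objects are covered after step $h$. In particular, all active elements are covered in the end. It remains to show that each step costs at most $T$.

Let step $h$ occur at time $j$, and put $e=e_{h-1}$ and $J=\Lambda_e/(P\Lambda_j)=P^{j-e-1}$. A heavy $h$-object has at least $\ell_e/P^{h-1}$ active elements. So the number of objects to cover is at most
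$$T\ell_jP^{h-1}/\ell_e=TJ\cdot P^h\kappa_j/\kappa_e.$$
Deal them from left to right, cyclically, into $TJ$ piles. Each pile gets at most $P^h\kappa_j/\kappa_e$ objects. This is at most $P^q$, since $y_j-y_e\le q-h$.

We check (6) for each pile. For $i\le e$ it holds because $\ell_i\le\kappa_i/\Lambda_e$. For $i>e$, it asks that the pile have at most $\kappa_i/\kappa_e$ objects in each $i$-block. This ratio is an integer, and there are three cases.

- If $e<i<j$, the block has only $\ell_i/\ell_e\le J\kappa_i/\kappa_e$ objects, and cyclic dealing gives the bound.
- If $i=j\ne d$, the block is an $(h+1)$-object. We took objects from it only if it is not heavy, so we took at most $\ell_j/(P\ell_e)=J\kappa_j/\kappa_e$. Again cyclic dealing gives the bound.
- If $i>j$, then $\kappa_i\ge P^h\kappa_j$, so even the whole pile satisfies the bound.

Thus each pile is an $h$-set, and the step costs at most $\Lambda_j\cdot TJ\cdot P/\Lambda_e=T$. There are at most $qT$ steps over all components. ◀

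These two claims prove Theorem 3.1. ∎

## 4 A Lower Bound for Integral Strategies

We finally show that extra days do little for the $\log n$ term.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $s\ge1$, all large $n$, and $\log m\ge(\log n)^C$,*
$$\mathsf{Price}_s(m,n)=\Omega\!\left(\frac{\log n}{s^2(\log\log n)^3}\right).$$

Let $P=2^h$ be large, let $T=(s+1)(h+1)$, and suppose $T\le P$. We build an instance on days $0,\dots,T+1$ with $\log n=O(TP\log P)$ and $\log m=P^{O(1)}$, satisfying the next two lemmas.

**Lemma 4.2.** $\mathsf{Opt}\le T+1$.

**Lemma 4.3.** $\mathsf{Opt}^s>P$.

The theorem follows by taking $P=\Theta(\log n/(s(\log\log n)^2))$. If this makes $P$ bounded or $T>P$, the claimed bound is trivial.

The idea is that a good strategy walks down a tree, one level per day. Each day the adversary names a few nodes that it may later spoil. A strategy that waits for this information can step around them. One that buys ahead finds its nodes spoiled, and one that buys late pays too much.

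**The Instance.** Set
$$g=48(P+1)^2,\quad D=2g^{10P},\quad n=g^{10P}D^T,\quad\Gamma=2P(P+1)^2.$$
Let $V$ be the set of non-root nodes of the complete $(\Gamma n)$-ary tree of depth $T$. Write $|\pi|$ for the depth of a node $\pi$.

A *pattern* $x$ assigns one of $g$ symbols $x_\pi$ to each $\pi\in V$. Two of the symbols are called *pass* and *hole*. Fix an indexed family $X$ of $g^{10P}$ patterns such that:

> (∗) Every assignment of symbols to $r\le5P$ nodes agrees with between $\frac12g^{-r}|X|$ and $\frac32g^{-r}|X|$ members of $X$.

Independent random patterns have this property with positive probability. Indeed, there are $\exp(P^{O(1)})$ assignments, and each fails with probability at most $2\exp(-g^{5P}/12)$.

A *plan* is a sequence $\omega=(Q_1,\dots,Q_T)$, where $Q_j$ is a set of at most $\Gamma$ nodes of depth $j$. Let $\Omega$ be the set of plans, and put
$$a=\lceil2\log_2|\Omega|\rceil+3,\qquad w=(P+1)(T+1)a.$$
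Both numbers are $P^{O(1)}$, and $|V|\le|\Omega|$.

The universe is $U=X\times\{1,\dots,D\}^T$. For $j\le T$, let $k_j=|X|D^{T-j}$ and $\lambda_j=2^j$. On the last day, let $k_{T+1}=w$ and $\lambda_{T+1}=2^{T+h+1}$.

For each nonempty prefix of a plan we choose a function $\varphi_{Q_1,\dots,Q_j}:X\to\{1,\dots,D\}$. A plan $\omega$ then assigns to each $x\in X$ the element
$$\omega(x)=\big(x,\ \varphi_{Q_1}(x),\ \dots,\ \varphi_{Q_1,\dots,Q_T}(x)\big).$$
Call a prefix *visible* in $A\subseteq U$ if it extends to a plan $\omega$ with $|\omega(X)\cap A|\ge a$.

**Claim 4.4.** *The functions can be chosen so that, for every $1\le j\le T$, fewer than $n$ prefixes of length $j$ are visible in any set of size at most $k_j$.*

**Proof.** Choose all values independently and uniformly. Fix $j$ and $A$, and condition on the functions of prefixes shorter than $j$. For a fixed plan $\omega$, the events $\omega(x)\in A$ are independent over $x$. Their probabilities sum to at most $|A|/D^{T-j+1}\le1/2$. So at least $a$ of them occur with probability at most $2^{-a}$.

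Each prefix of length $j$ is therefore visible with probability at most $|\Omega|2^{-a}$, independently of the others. The probability that $n$ of them are visible is at most $(|\Omega|^22^{-a})^n\le8^{-n}$. There are at most $T2^n$ pairs $(j,A)$, so a union bound applies. ◀

A *trap* is a set $\omega(W)$, where $\omega=(Q_1,\dots,Q_T)$ is a plan and $W\subseteq X$ consists of $w$ patterns such that:

- at each node $\pi\notin Q_{|\pi|}$, fewer than $a$ patterns of $W$ have a hole;
- at each node of depth $T$, fewer than $a$ patterns of $W$ have a pass.

There are two kinds of sets.

- For each $\pi\in V$, the *node set* $S(\pi)$ costs $2^{-|\pi|}$. It contains the elements whose pattern has a pass at every non-root proper ancestor of $\pi$, and has neither a pass nor a hole at $\pi$.
- A *small set* is any set of at most $w$ elements that meets every trap in at most $(T+1)a$ elements. It costs $1/\lambda_{T+1}$.

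The singletons are small, and $m\le|V|+(n+1)^w$. So $\log m=P^{O(1)}$, as required.

**Proof of Lemma 4.2.** Start at the root $\pi_0$. On day $j\in\{1,\dots,T\}$, choose a child $\pi_j$ of $\pi_{j-1}$ that is not in $Q_j$ for any prefix $(Q_1,\dots,Q_j)$ visible in $A_j$. Fewer than $\Gamma n$ nodes are excluded, so such a child exists. Buy $S(\pi_j)$, at cost $1$.

Let $Y$ be the set of uncovered active elements on the last day. We show that $Y$ is small, so it can be bought for $1$. Every pattern occurring in $Y$ has a hole at some $\pi_j$, or a pass at $\pi_T$.

Suppose a trap $\omega(W)$ meets $Y$ in at least $a$ elements. Then for each $j$, the length-$j$ prefix of $\omega$ was visible in $A_j$, and so $\pi_j\notin Q_j$. By the definition of a trap, $|Y\cap\omega(W)|\le(T+1)a$. ∎

**Proof of Lemma 4.3.** Suppose a strategy buys on at most $s$ days and pays at most $P$ on every sequence. We construct a sequence on which it fails.

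Say that $\pi$ is *bought* when $S(\pi)$ is. The *investment* in a node is the total uninflated cost of the node sets bought in its subtree, including its own. A node $\pi\in V$ is *rich* if its investment before day $|\pi|$ is at least $2^{-|\pi|}$. In particular, a node bought before day $|\pi|$ is rich.

The root is always *open*. Another node becomes open once it is bought, provided it is not rich and its parent is open, or later when its parent opens. Each open non-root node was bought for at least $1$. So there are at most $P+1$ open nodes. An open node $\pi$ receives investment less than $2^{-|\pi|}$ before day $|\pi|$, and at most $P2^{-|\pi|}$ afterwards. Hence
$$\text{the investment in an open node $\pi$ is at most }(P+1)2^{-|\pi|}.\tag7$$

The adversary plays as follows on days $j=1,\dots,T$.

> Let $Q_j$ consist of the rich nodes of depth $j$ whose ancestor at depth $\max\{0,j-h-1\}$ is already open.
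>
> Reveal $A_j=\{(x,u):u_i=\varphi_{Q_1,\dots,Q_i}(x)\text{ for all }i\le j\}$.

By (7), each open ancestor contributes at most $(P+1)2^{h+1}$ nodes to $Q_j$. So $|Q_j|\le\Gamma$, and $\omega=(Q_1,\dots,Q_T)$ is a plan. Also $|A_j|=k_j$ and $A_T=\omega(X)$. From now on, "open" and "bought" refer to the end of day $T$.

**Claim 4.5.** *(i) No node of depth $T$ is open. (ii) Every rich child $\pi$ of an open node belongs to $Q_{|\pi|}$. (iii) At most $3P$ children of open nodes are bought.*

**Proof.** A node of depth $j$ costs more than $P$ after day $j+h$.

(i) Since $T=(s+1)(h+1)$, some days $j,\dots,j+h$ within $\{1,\dots,T\}$ have no purchases. An open node of depth $j$ would have been bought on one of them. So there is no open node of depth $j$ or more.

(ii) The non-root ancestors of $\pi$ of depth at most $|\pi|-h-1$ are open, and are unaffordable from day $|\pi|$ on. So they were already open before that day.

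(iii) An open non-root node $\pi$ is not rich, so at most one of its children is bought before day $|\pi|$. This accounts for at most $P$ purchases. Every other purchase of a child of an open node costs at least $1/2$, which accounts for at most $2P$. ◀

Assign a pass to every open non-root node, and a hole to every other bought child of an open node. The nodes given holes are rich, so they appear in the plan by (ii). Let $X'\subseteq X$ consist of the patterns agreeing with this assignment. By (iii) and (∗), we have $|X'|\ge g^{7P}/2$. Moreover, any assignment to $r\le T$ further nodes agrees with at most a $3g^{-r}$ fraction of $X'$.

**Claim 4.6.** *At least half of $\omega(X')$ is uncovered after day $T$.*

**Proof.** Consider a bought node $\tau$. If $\tau$ is open, it was assigned a pass, so $S(\tau)$ misses $\omega(X')$. Otherwise, let $\pi$ be the first non-open node on the path to $\tau$, and let $\pi'$ be its open parent. If $\pi$ is bought, it was assigned a hole, and again $S(\tau)$ misses $\omega(X')$.

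In the remaining case, membership in $S(\tau)$ requires a pass at $r=|\tau|-|\pi|\ge1$ unassigned nodes. The fraction of $\omega(X')$ that it covers is at most
$$3g^{-r}\le\frac6g\,2^{-r}=\frac{12}g\,2^{|\pi'|}\,c(S(\tau)).$$
Sum over $\tau$, using (7) for each open $\pi'$. The node sets cover at most a $12(P+1)^2/g=1/4$ fraction in total.

The strategy has bought at most $P\lambda_{T+1}\le P2^{2P+1}$ small sets. They cover at most $P2^{2P+1}w\le|X'|/4$ elements. ◀

Choose $W$ uniformly among the $w$-subsets of $\{x\in X':\omega(x)\text{ is uncovered}\}$. At an unassigned node, a given symbol occurs in at most a $6/g$ fraction of these patterns. So it occurs at least $a$ times in $W$ with probability at most
$$\binom wa(6/g)^a\le\Big(\frac{6ew}{ag}\Big)^a\le2^{-a}.$$
Since $2|V|2^{-a}<1$, some $W$ has fewer than $a$ passes and fewer than $a$ holes at every unassigned node. The assigned nodes satisfy the conditions for a trap by Claim 4.5(i) and (ii). Thus $\omega(W)$ is a trap, and it is entirely uncovered.

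Reveal $A_{T+1}=\omega(W)$. Every node set now costs more than $P$. Each small set costs $1$ and covers at most $(T+1)a=w/(P+1)$ active elements. So the strategy must pay more than $P$, a contradiction. ∎

## A Logarithmically Many Days Suffice

We show that $\mathsf{Opt}^s\le3\,\mathsf{Opt}$ for $s=\lfloor\log_2n\rfloor+2$. The argument adapts the scaling in [GNV, Appendix A].

On day $0$, buy the cheapest set for each element with $c_{\min}(e)\le\mathsf{Opt}/n$. This costs at most $\mathsf{Opt}$. Let $t^\circ$ be the last day with $\lambda_{t^\circ}\le n$. An optimal strategy covers every other element of $A_{t^\circ}$ by the end of that day. Otherwise the adversary could keep such an element active, and force a payment greater than $\mathsf{Opt}$.

Group the days up to $t^\circ$ by the value of $\lfloor\log_2\lambda_t\rfloor$. Simulate the optimal strategy, but postpone each purchase to the last day of its group. This uses at most $\lfloor\log_2n\rfloor+1$ days and costs at most $2\,\mathsf{Opt}$. ∎
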